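# A short derivation of the matching conditions for data-dependent priors with empirical-type likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mukerjee characterized the empirical-type likelihoods and data-dependent priors whose posterior quantiles for a mean have frequentist validity with margin of error $o(n^{-1/2})$ or $o(n^{-1})$. We give a simpler proof. Coverage is calculated for one explicit posterior, and every other posterior is excluded by monotonicity. Both of his classes of priors are then handled by the same substitution. Only absolute continuity and four moments are assumed, and no theorem on Edgeworth expansions is invoked.

## Contents

1. Introduction
2. Likelihoods, priors and posterior quantiles
3. Frequentist coverage
   - 3.1 A common bound for the remainders
   - 3.2 Coverage for one posterior
   - 3.3 Matching conditions
4. Implications for the two classes of priors
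5. Concluding remarks

## 1. Introduction

Following Lazar [10] and Schennach [14], empirical likelihood and its variants have come into use for posterior inference, and it is natural to ask when the resulting credible sets are also confidence sets. Fang and Mukerjee [6] answered this for a broad class of likelihoods for a mean, with priors that do not involve the data. For the usual empirical likelihood their answer was negative. Mukerjee [11] obtained the necessary and sufficient conditions for two classes of data-dependent priors, and found that the usual empirical likelihood then admits matching with margin $o(n^{-1})$. Later work includes an extension to general parametric functions [3] and higher order posterior expansions [16]. We know of no simpler derivation of the characterization than the original one.

The argument in [11] carries an arbitrary likelihood and prior through the whole frequentist calculation. The posterior quantile is expanded stochastically, four approximate cumulants of a cubic polynomial in three normalized sums are found, and these are inserted in an Edgeworth expansion. The reduction to the final conditions takes lengthy algebra, which is omitted. The second class of priors needs a further and heavier calculation, of which only the outcome is reported.

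Here we show that there is exactly one matching posterior expansion. Its coverage follows from four elementary expectations, and a comparison of quantiles excludes all others without further calculation. We therefore need neither a general coverage formula nor the cumulants of a nonlinear statistic, and all the algebra can be displayed. The remainders, which [11] treats formally, are bounded by a single random variable. Apart from textbook facts, we use only Esseen's and Hoeffding's inequalities and a law of large numbers in $L^p$.

Several ingredients come from earlier work. The setting of Section 2 is that of [6, 11], and the distinguished posterior is the one found in [6] under a flat prior. Its quantiles are corrected confidence limits of the kind constructed by Hall [7] and Withers [15]. Using a conditional characteristic function for smoothing is an idea found in Hall [8] and Bai and Rao [1], and obtaining a joint density for block sums from a Jacobian follows Bhattacharya and Ghosh [2]. That sums entering only the higher order terms need fewer moments is known from Chibisov [4] and from Hall's treatment of Student's statistic [8]; see [5] for recent work.

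The characterization is stated in Section 4. Section 5 discusses a point in the formulation of the $o(n^{-1/2})$ result that needs care under four moments.

## 2. Likelihoods, priors and posterior quantiles

By a *population* we mean an absolutely continuous distribution with finite fourth moment and with mean $\theta$ in a given open interval $\Theta$, possibly the whole line. Its variance is $\sigma^2$, and its standardized third and fourth moments are $\beta_3$ and $\beta_4$. For a random sample $X_1,\ldots,X_n$ with mean $\bar X$ and central moments $m_s=n^{-1}\sum(X_r-\bar X)^s$, put

$$\epsilon=n^{-1/2},\qquad g_3=m_3/m_2^{3/2},\qquad g_4=m_4/m_2^2,\qquad y=(n/m_2)^{1/2}(\theta-\bar X).$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The likelihoods under study are

$$L(\theta)\propto\phi(y)\{1+\epsilon(a_1y+a_3y^3)+\epsilon^2(b_0+b_2y^2+b_4y^4+b_6y^6)+o_p(\epsilon^2)\},\tag{1}$$

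with fixed polynomials $a_i=a_i(g_3)$ and $b_i=b_i(g_3,g_4)$. The two classes of priors are

$$\pi(\theta)=\exp\{\psi(\theta,m_2,g_3)\}\tag{2}$$

and

$$\pi(\theta)=\exp\{(\theta-\bar X)m_2^{-1/2}\chi(g_3)+\tfrac12(\theta-\bar X)^2m_2^{-1}\lambda(g_3,g_4)\},\tag{3}$$

where $\psi,\chi,\lambda$ are smooth functions not depending on $n$.

Either prior is proportional to $\exp\{\epsilon\chi y+\frac12\epsilon^2\lambda y^2+o_p(\epsilon^2)\}$, provided that for (2) we set $\chi=m_2^{1/2}\,\partial\psi/\partial\theta$ and $\lambda=m_2\,\partial^2\psi/\partial\theta^2$, evaluated at $\theta=\bar X$. Multiplying (1) by the prior thus replaces $a_1,a_3,b_2,b_4,b_6$ by

$$\begin{gathered}R_1=a_1+\chi,\qquad R_3=a_3,\\ R_2=b_2+a_1\chi+\tfrac12(\chi^2+\lambda),\qquad R_4=b_4+a_3\chi,\qquad R_6=b_6.\end{gathered}\tag{4}$$

As in [11], the posterior is taken to be proper. Normalizing and integrating term by term gives the expansion of the posterior distribution function of $y$:

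$$\begin{aligned}\Pi(x)&=\Phi(x)-\phi(x)\{\epsilon p_1(x)+\epsilon^2p_2(x)\},\\ p_1(x)&=R_1+R_3(x^2+2),\\ p_2(x)&=R_2x+R_4(x^3+3x)+R_6(x^5+5x^3+15x).\end{aligned}\tag{5}$$

For $z=\Phi^{-1}(1-\alpha)$, define

$$\begin{gathered}u_1=p_1(z),\qquad u_2=p_2(z)+p_1(z)p_1'(z)-\tfrac12zp_1(z)^2,\\ q_1=z+\epsilon u_1,\qquad q_2=q_1+\epsilon^2u_2.\end{gathered}\tag{6}$$

For fixed values of the $R_i$, Taylor's formula gives

$$\Pi(q_j)=\Phi(z)+O(\epsilon^{j+1}),\qquad j=1,2.\tag{7}$$

The quantities $\bar X+\epsilon m_2^{1/2}q_j$ are the approximate posterior quantiles $\theta_j^{(1-\alpha)}(\pi,X)$ whose coverage is studied in [11]. Accordingly, *matching with margin* $o(n^{-j/2})$ means that, with $y$ evaluated at the true mean,

$$P(y\le q_j)=\Phi(z)+o(\epsilon^j)\quad\text{for every }z\text{ and every population.}\tag{8}$$

We ignore the event $\bar X\notin\Theta$, which has probability $O(n^{-2})$.

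A star will mark the quantities belonging to the particular coefficients

$$R_1=-\tfrac12g_3,\qquad R_3=\tfrac13g_3,\tag{9}$$

$$R_2=\tfrac34g_3^2-\tfrac13g_4+1,\qquad R_4=\tfrac14g_4-\tfrac23g_3^2-\tfrac12,\qquad R_6=\tfrac1{18}g_3^2.\tag{10}$$

Thus

$$\begin{aligned}p_1^*(x)&=\tfrac16g_3(2x^2+1),\\ p_2^*(x)&=g_3^2\left(\tfrac1{18}x^5-\tfrac7{18}x^3-\tfrac5{12}x\right)+g_4\left(\tfrac14x^3+\tfrac5{12}x\right)-\tfrac12(x^3+x).\end{aligned}\tag{11}$$

## 3. Frequentist coverage

The first two subsections prove that, for every population and all real $z$ and $h$,

$$P(y\le q_j^*+h\epsilon^j)=\Phi(z)+h\phi(z)\epsilon^j+o(\epsilon^j),\qquad j=1,2.\tag{12}$$

The case $h=0$ will give sufficiency of the matching conditions, and the case $h\ne0$ will give necessity. Constants implied by $O(\cdot)$ are nonrandom throughout.

### *3.1. A common bound for the remainders*

Let $Z_r=(\theta-X_r)/\sigma$ and $\gamma=EZ_r^3=-\beta_3$. Put

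$$S=\epsilon\sum_{r=1}^nZ_r,\qquad V_s=\epsilon^s\sum_{r=1}^n(Z_r^s-EZ_r^s),\quad s=2,3,4,$$

and

$$N=\epsilon^3+\min(V_2^2,|V_2|^3)+|V_3|^{4/3}+|V_4|.$$

We need three properties of $N$. The first is immediate:

$$\epsilon\le N^{1/3},\quad |V_2|\le N^{1/3},\quad |V_3|\le N^{2/3},\quad |V_4|\le N\qquad\text{when }N\le1.\tag{13}$$

The second is

$$EN=o(\epsilon^2).\tag{14}$$

Indeed, $nV_2^2$ converges in law to a variable with the same mean $\beta_4-1$, so it is uniformly integrable. Hence $E\{nV_2^2\min(1,|V_2|)\}\to0$. For the other terms we use the law of large numbers of Pyke and Root [13]: if $Y_r$ are independent and identically distributed, with mean zero and $E|Y_r|^p<\infty$ for some $1\le p<2$, then $E|\sum_1^nY_r|^p=o(n)$. Taking $p=4/3$ for $V_3$ and $p=1$ for $V_4$ gives (14).

For the third property, write $\tau=\mathrm it$ with $t$ real. There is an $\eta>0$ such that, uniformly in $t$ and in complex functions $Y$ of $(V_2,V_3,V_4)$ with $|Y|\le N$,

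$$|E(Ye^{\tau S})|\le e^{-\eta t^2}EN+O(e^{-\eta n}).\tag{15}$$

To prove this, split the sample into blocks of four. Let $\mathcal G$ be generated by the sums of $Z_r^2$, $Z_r^3$ and $Z_r^4$ within each block, together with the at most three leftover observations. Then $Y$ is $\mathcal G$-measurable.

The first four power sums of a block have a joint density, since their Jacobian is a nonzero multiple of a Vandermonde determinant. Given $\mathcal G$, the block sums of the $Z_r$ are therefore independent and have densities. The characteristic function of any density has modulus at most $\exp\{-\xi\min(s^2,1)\}$ at every real $s$, for some $\xi\in(0,1]$. This follows from nondegeneracy near zero and from the Riemann–Lebesgue lemma away from zero. Let $\xi_b$ be the largest such constant for the conditional density in block $b$. The $\xi_b$ are independent, identically distributed and positive. With $\eta=E\xi_1/8$,

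$$|E(e^{\tau S}\mid\mathcal G)|\le e^{-\eta\min(t^2,n)}\quad\text{outside the event }B=\Big\{\sum_b\xi_b<\eta n\Big\}.$$

It remains to bound $E(N1_B)$. By Hoeffding's inequality [9], an average of independent, identically distributed bounded variables misses its mean by a fixed amount with exponentially small probability. So $B$ has exponentially small probability, as does the larger event obtained by omitting from the sum the block containing $Z_r$. That larger event is independent of $Z_r$. Since $N=O(1+n^{-1}\sum Z_r^4)$ by Jensen's inequality, $E(N1_B)$ is exponentially small. Decreasing $\eta$ if necessary gives (15).

### *3.2. Coverage for one posterior*

We first find the distribution of $S-D$, where

$$D=c_0\epsilon^2+c_1V_2+c_2V_2^2+c_3V_3+c_4N$$

and the $c_i$ are bounded nonrandom sequences. For all $t$,

$$e^{-\tau D}=1-\tau(c_0\epsilon^2+c_1V_2+c_2V_2^2+c_3V_3)+\tfrac12\tau^2c_1^2V_2^2+O\{(|t|+|t|^3)N\}.\tag{16}$$

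For $N\le1$ this is Taylor's formula combined with (13). For $N>1$ it follows from $|e^{-\tau D}-1|\le|tD|$, because $D$ and $V_2^2$ are then $O(N)$.

Thus only four expectations are needed. Put $f=Ee^{\epsilon\tau Z_1}$ and $f_s=E\{(Z_1^s-EZ_1^s)e^{\epsilon\tau Z_1}\}$. With four moments, as $\epsilon t\to0$,

$$\begin{aligned}\log f&=\tfrac12(\epsilon\tau)^2+\tfrac16\gamma(\epsilon\tau)^3+\tfrac1{24}(\beta_4-3)(\epsilon\tau)^4+o(|\epsilon t|^4),\\ f_2&=\gamma\epsilon\tau+\tfrac12(\beta_4-1)(\epsilon\tau)^2+o(|\epsilon t|^2),\qquad f_3=\beta_4\epsilon\tau+o(|\epsilon t|).\end{aligned}$$

Hence, by independence,

$$\begin{aligned}Ee^{\tau S}&=f^n\simeq e^{\tau^2/2}\left[1+\tfrac16\epsilon\gamma\tau^3+\epsilon^2\{\tfrac1{24}(\beta_4-3)\tau^4+\tfrac1{72}\gamma^2\tau^6\}\right],\\ E(V_2e^{\tau S})&=f_2f^{n-1}\simeq e^{\tau^2/2}\left[\epsilon\gamma\tau+\epsilon^2\{\tfrac12(\beta_4-1)\tau^2+\tfrac16\gamma^2\tau^4\}\right],\\ E(V_3e^{\tau S})&=\epsilon f_3f^{n-1}\simeq e^{\tau^2/2}\epsilon^2\beta_4\tau,\\ E(V_2^2e^{\tau S})&=\epsilon^2E\{(Z_1^2-1)^2e^{\epsilon\tau Z_1}\}f^{n-1}+(1-\epsilon^2)f_2^2f^{n-2}\\ &\simeq e^{\tau^2/2}\epsilon^2(\beta_4-1+\gamma^2\tau^2).\end{aligned}\tag{17}$$

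Here $\simeq$ indicates an error that is $o(\epsilon^2)$ for fixed $t$ and $O(\epsilon^2e^{-t^2/8})$ uniformly for $|t|\le\delta/\epsilon$. The constant $\delta>0$ is chosen so that $|n\log f+t^2/2|\le t^2/4$ on this range. In the first line the uniform bound has an additional factor $|t|$.

Let $H_k=H_k(x)$ be the Hermite polynomials, so that $H_0=1$, $H_1=x$ and

$$H_2=x^2-1,\quad H_3=x^3-3x,\quad H_4=x^4-6x^2+3,\quad H_5=x^5-10x^3+15x.$$

For $k\ge1$, $\tau^ke^{\tau^2/2}$ is the Fourier–Stieltjes transform of $-H_{k-1}\phi$. Multiplying (16) by $e^{\tau S}$, using (17) and inverting gives, uniformly in $x$,

$$P(S\le x+D)=\Phi(x)+\phi(x)\{\epsilon\gamma(c_1x-\tfrac16H_2)+\epsilon^2\Lambda\}+o(\epsilon^2),\tag{18}$$

where

$$\begin{aligned}\Lambda={}&c_0+c_3\beta_4x-\tfrac1{24}(\beta_4-3)H_3+(\beta_4-1)\left[\tfrac12c_1H_2+c_2-\tfrac12c_1^2x\right]\\ &+\gamma^2\left[-\tfrac1{72}H_5+\tfrac16c_1H_4+c_2H_2-\tfrac12c_1^2H_3\right].\end{aligned}$$

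The error in (18) is justified by Esseen's inequality ([12], Ch. V). This states that, if $F$ is a distribution function and $G$ has bounded variation, a bounded derivative and the same limits at $\pm\infty$, then

$$\sup|F-G|\le C\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{C\sup|G'|}{T},$$

where $C$ is absolute and hats denote Fourier–Stieltjes transforms. Take $T=n^2$. The remainder in (16) contributes $o(\epsilon^2)$ to the integral, by (14) and (15). The errors in (17) contribute $o(\epsilon^2)$ on $|t|\le\delta/\epsilon$, by dominated convergence. On the rest of the range they are exponentially small, because absolute continuity keeps $|f|$ bounded away from one. This proves (18).

Now fix $z$, put $w=\frac16(2z^2+1)$, and consider

$$q=x+\epsilon w(g_3-\beta_3)+\epsilon^2\{d_1(g_3^2-\beta_3^2)+d_2(g_4-\beta_4)\},\tag{19}$$

with constants $d_1,d_2$ and nonrandom $x=z+O(\epsilon)$. By (6) and (11), $q_j^*+h\epsilon^j$ has this form, $x$ being its value at $(g_3,g_4)=(\beta_3,\beta_4)$. The event $y\le q$ is $S\le m^{1/2}q$, where $m=m_2/\sigma^2=1+V_2-\epsilon^2S^2$.

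By (14) and Markov's inequality, we may restrict attention to $N\le\delta_n$, where $\delta_n=(nEN)^{1/2}\to0$, at a cost of $o(\epsilon^2)$ in probability. Every sample satisfies $|\epsilon g_3|\le1$ and $\epsilon^2g_4\le1$. On the restricted event, therefore, both $m^{1/2}|q|$ and $|x|+1$ are less than a constant $K$.

If also $|S|\le K$, then (13) gives, for large $n$,

$$\begin{aligned}m^{1/2}&=1+\tfrac12V_2-\tfrac18V_2^2-\tfrac12\epsilon^2S^2+O(N),\\ -\epsilon g_3&=m^{-3/2}\{\epsilon\gamma+V_3-3\epsilon^2S(1+V_2)+2\epsilon^4S^3\}\\ &=\epsilon\gamma+V_3-\tfrac32\epsilon\gamma V_2-3\epsilon^2S+O(N),\\ \epsilon^2g_4&=m^{-2}\{\epsilon^2\beta_4+V_4-4\epsilon^2S(\epsilon\gamma+V_3)+O(\epsilon^4)\}=\epsilon^2\beta_4+O(N).\end{aligned}$$

In particular, the last term of (19) is $O(N)$. Let $D_0$ be $D$ with $c_4=0$ and

$$c_0=3wx-\tfrac12x^3,\qquad c_1=\tfrac12x+\tfrac32\epsilon\gamma w,\qquad c_2=-\tfrac18x,\qquad c_3=-w.\tag{20}$$

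Multiplying out,

$$S-m^{1/2}q=(S-x)\left[1+\epsilon^2\{\tfrac12x(S+x)-3w\}\right]-D_0+O(N).$$

Divide by the factor in square brackets, which is $1+O(\epsilon^2)$, and note that $\epsilon^2D_0=O(N)$. It follows that, for some constant $C$ and all large $n$,

$$S\le x+D_0-CN\ \Longrightarrow\ y\le q\ \Longrightarrow\ S\le x+D_0+CN.$$

These implications also hold for $|S|>K$, since all three statements then reduce to $S<0$. The expansion (18) does not involve $c_4$, so it gives $P(y\le q)$ on substituting (20).

Up to $O(\epsilon)$, the two square brackets in $\Lambda$ become $\frac18H_3$ and $-\frac1{18}(x^5+2x^3-3x)$. The coefficient of $\epsilon\phi(x)$ is therefore $\frac16\gamma(2x^2+1)$, and that of $\epsilon^2\phi(x)$ is

$$\tfrac1{12}\beta_4(x^3-3x)-\tfrac12x^3-\tfrac1{18}\gamma^2(x^5+2x^3-3x)-wx\left(\beta_4-3-\tfrac32\gamma^2\right).$$

Since $\gamma=-\beta_3$ and $wx=\frac13x^3+\frac16x+O(\epsilon)$, these are $-p_1^*(x)$ and, up to $O(\epsilon)$, $-p_2^*(x)$ from (11), evaluated at $(\beta_3,\beta_4)$. Writing $\Pi_0^*$ for $\Pi^*$ evaluated there, we have proved that

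$$P(y\le q)=\Pi_0^*(x)+o(\epsilon^2).\tag{21}$$

For $q=q_j^*+h\epsilon^j$, (7) gives $\Pi_0^*(x)=\Phi(z)+h\phi(z)\epsilon^j+O(\epsilon^{j+1})$. This proves (12).

### *3.3. Matching conditions*

If (9) holds then $q_1=q_1^*$, and if (10) also holds then $q_2=q_2^*$. The corresponding matching property is (12) with $h=0$.

For the converse, let $\Omega$ be the set of values of $(\theta,\sigma^2,\beta_3,\beta_4)$ over all nondegenerate distributions, continuous or not, with four moments and mean in $\Theta$. The $R_i$ are continuous functions on $\Omega$, evaluated at $M=(\bar X,m_2,g_3,g_4)$. Populations with bounded support give a dense subset of $\Omega$, as one sees by truncating a distribution and adding a small independent uniform variable.

Suppose that $u_j\ne u_j^*$ for some $z$ and some point of $\Omega$, and take the least such $j$. By continuity, the point may be taken to come from a bounded population. Let $2h\ne0$ be the value of $u_j-u_j^*$ there, and sample from that population.

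By Hoeffding's inequality, outside an event of exponentially small probability, $M$ lies in a neighbourhood of the point on which $u_2$ is bounded and $|u_j-u_j^*-2h|<|h|/2$. For $j\le k\le2$ and large $n$, we then have $q_k\ge q_j^*+h\epsilon^j$ if $h>0$, and the reverse inequality if $h<0$. In either case (12) gives

$$|P(y\le q_k)-\Phi(z)|\ge|h|\phi(z)\epsilon^j+o(\epsilon^j).\tag{22}$$

Hence matching with margin $o(\epsilon^k)$ forces $u_j\equiv u_j^*$ for all $j\le k$. By (6) this means $p_j\equiv p_j^*$ for $j\le k$, and by (5) each $p_j$ determines the $R_i$ that occur in it.

We conclude that *matching holds with margin $o(n^{-1/2})$ if and only if (9) holds identically, and with margin $o(n^{-1})$ if and only if both (9) and (10) hold identically.*

## 4. Implications for the two classes of priors

It remains to substitute (4). Condition (9) becomes

$$a_3=\tfrac13g_3,\qquad\chi=-(a_1+\tfrac12g_3).\tag{23}$$

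Given (23), we have $R_4=b_4-\frac13g_3a_1-\frac16g_3^2$ and $R_2=b_2-\frac12a_1^2+\frac18g_3^2+\frac12\lambda$. So (10) becomes

$$b_4=\tfrac13g_3a_1-\tfrac12g_3^2+\tfrac14g_4-\tfrac12,\qquad b_6=\tfrac1{18}g_3^2,\tag{24}$$

$$\lambda=a_1^2-2b_2+\tfrac54g_3^2-\tfrac23g_4+2.\tag{25}$$

For a prior of the form (2), the second identity in (23) prescribes $\partial\psi/\partial\theta$ everywhere. It says that, apart from a factor free of $\theta$,

$$\pi(\theta)=\exp\{-\theta m_2^{-1/2}(a_1+\tfrac12g_3)\}.\tag{26}$$

Then $\lambda=0$, and (25) turns into a condition on the likelihood:

$$b_2=\tfrac12a_1^2+\tfrac58g_3^2-\tfrac13g_4+1.\tag{27}$$

This establishes Mukerjee's characterization for every likelihood in the class (1).

**(a)** *A prior of the form (2) is matching with margin $o(n^{-1/2})$ if and only if $a_3=\frac13g_3$ and the prior is proportional to (26). It is matching with margin $o(n^{-1})$ if and only if (24) and (27) hold as well.*

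**(b)** *A prior of the form (3) is matching with margin $o(n^{-1/2})$ if and only if (23) holds. It is matching with margin $o(n^{-1})$ if and only if (24) and (25) hold as well.*

In the numbering of [11], statement (a) is (25)–(27) and statement (b) is (32)–(33).

For example, the usual empirical likelihood has $a_1=b_2=0$, $a_3=\frac13g_3$, $b_4=\frac14g_4-\frac12(g_3^2+1)$ and $b_6=\frac1{18}g_3^2$. It satisfies (24) but not (27). Within the class (2) it therefore attains the margin $o(n^{-1/2})$ but not $o(n^{-1})$. Within the class (3) it attains $o(n^{-1})$ precisely for

$$\pi(\theta)=\exp\left\{-\tfrac12(\theta-\bar X)m_2^{-1/2}g_3+\tfrac12(\theta-\bar X)^2m_2^{-1}\left(\tfrac54g_3^2-\tfrac23g_4+2\right)\right\}.$$

## 5. Concluding remarks

In (8), the margin $o(n^{-1/2})$ refers to $q_1$, as it does in Section 4 of [11]. Subsection 3.2 of that paper phrases the same result in terms of $q_2$. For that version, (9) is still necessary, by (22). It is also sufficient in each of the following cases.

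- The term $u_2$ is a linear combination of $1$, $g_3^2$ and $g_4$. Then $q_2$ has the form (19), and (21) applies under four moments. This covers the likelihoods tabulated in [11] with the prior (26).
- The population has six moments, and the likelihood and prior are otherwise arbitrary. The result of [13] with $p=3/2$ shows that $M$ leaves a fixed neighbourhood of its limit with probability $o(\epsilon)$. Outside that event $q_2$ eventually lies between $q_1^*\pm h\epsilon$, for any $h>0$, and (12) applies.

Some such restriction is unavoidable. Take the flat prior and the coefficients (9) and (10), but add $g_4^{10}$ to $R_2$. For $z=1$ this gives $q_2=q_2^*+\epsilon^2g_4^{10}\ge q_2^*$. Let the population density be proportional to $(1+|x-\theta|)^{-6}$. With probability of order $n^{-0.4}$, one $|Z_r|$ lies in $[n^{0.28},2n^{0.28}]$ and all the others are below $n^{0.28}$. Conditionally on this event, $y$ is asymptotically standard normal and $g_4$ is of exact order $n^{0.12}$ in probability, so $q_2^*\to1$ and $q_2\to\infty$ in probability. By (12), the coverage of $q_2$ then exceeds $\Phi(1)$ by at least a constant multiple of $n^{-0.4}$. This difficulty does not affect the results with margin $o(n^{-1})$.

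Equation (21) also confirms the observation in [11] that, under (9), the first order coverage error is in fact $O(n^{-1})$. We have not pursued the closing remark there on the rate $O(n^{-3/2})$ under five moments, which is separate from the characterization.

Finally, Subsection 3.3 used only the continuity of the $R_i$ as functions of $(\bar X,m_2,g_3,g_4)$. Conditions (9) and (10) therefore settle the matching problem for any other family of likelihoods and priors that leads to (5) with such coefficients.
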